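# A Sublinear Sequence Reconstruction Algorithm for Reed-Solomon Codes of Large Distance and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Levenshtein's *sequence reconstruction problem*, a codeword of length $n$ is recovered from $N$ distinct reads with at most $t$ substitutions each, where $N$ is the least number that guarantees uniqueness. Decoders running in time $O(nN)$ have been called optimal, because this is the size of the input. We show that for Reed-Solomon codes of minimum distance $d$, with $t>d/2$ and $d-t=\omega(\log n)$, a deterministic decoder with random access to the reads needs only $O(N)$ time and inspects only $(d/t+o(1))N$ symbols. The constant $d/t<2$ cannot be lowered, even by randomized decoders with vanishing error. We also find the corresponding constant for arbitrary codes under similar growth conditions. For binary codes with $d=\omega(\log n)$ and $d/2<t\le(1/2-\varepsilon)n$, it equals $2$. Finally, we give Reed-Solomon codes of bounded distance for which deterministic decoders must inspect $\Omega(nN)$ symbols.

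## I. Introduction

The *sequence reconstruction* problem of Levenshtein [1], [2] asks for the recovery of a codeword from several distinct noisy copies, called *reads*. It models systems, such as DNA storage, in which the same data is read many times. Most work on the problem determines how many reads are needed. We ask how much of those reads a decoder has to look at.

Let $\Sigma$ be an alphabet of size $q$, and let $\mathcal C\subseteq\Sigma^n$ be a code with minimum distance $d$. Write $d_H$ for the Hamming distance and $B_t(c)$ for the ball of radius $t$ around $c$. Levenshtein [1] showed that the least number of distinct reads in $B_t(c)$ that always determines $c\in\mathcal C$ is
$$N\triangleq 1+\max_{c\ne c'\in\mathcal C}|B_t(c)\cap B_t(c')|.$$
A *valid input* is thus an $N\times n$ array whose rows are distinct words of $B_t(c)$, in any order.

Singhvi, Con, Kiah and Yaakobi [3] call a decoder *optimal* if it runs in time $O(nN)$, the time needed to read this array, and they construct such a decoder for Reed-Solomon codes. However, the size of the input is not a lower bound. The rows are promised to be distinct, so a decoder can learn about entries it has not seen by counting.

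To measure this, we call the inspection of one entry of the array a *probe*. Probes may be adaptive, and we count them in the worst case over valid inputs and random choices. A randomized decoder has *error* $\eta$ if it fails with probability at most $\eta$ on every valid input. Running time counts probes, field operations, and operations on counters and row indices (see Remark 3). The parameters $q,d,t$ may depend on $n$, and all asymptotics are for $n\to\infty$.

### A. Existing Reconstruction Decoders

*1) Majority-based decoders:* Coordinatewise majority works when $\mathcal C=\Sigma^n$ [1]. Versions with a threshold handle general codes [4], [5]. All of these count the symbols in every column, which takes $nN$ probes.

*2) Soft decoding from two reads:* Let $\ell=t-\lfloor (d-1)/2\rfloor$. For Reed-Solomon codes of rate $R$, the decoder of [3] passes two distant reads to the Koetter-Vardy algorithm [6] and tests the resulting list against all the reads. It takes time $O(nN+n^3\varepsilon^{-6})$ when
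$$t/n\le 1-\sqrt{R\left(1-\ell/(2n)+\varepsilon\right)}.$$
A variant that is quadratic in $N$ replaces $\ell/(2n)$ by $\ell/n$.

*3) List decoding from one read:* Constant-rate Reed-Solomon codes over large enough prime fields can now be list decoded from a fraction $1-R-\varepsilon$ of errors [7], [8]. This extends the radius at which a list can be computed, but testing the list against the reads still scans the whole array.

Far fewer reads suffice when the noise is random [9], or when the reads happen to be far apart [10]. In Levenshtein's worst-case setting, we know of no earlier decoder for substitutions that makes $o(nN)$ probes.

### B. Our Results

**Definition 1.** Given distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, the $[n,k]_q$ *Reed-Solomon (RS) code* consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\mathbb F_q[x]$ and $\deg f<k$. Its minimum distance is $d=n-k+1$.

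Our main result saves a factor of $n$ in the running time and determines the number of probes up to a factor $1+o(1)$.

**Theorem 1.** *Let $\mathcal C$ be an $[n,k]_q$ RS code, and suppose that $t>d/2$ and $d-t=\omega(\log n)$.*

*(i) There is a deterministic decoder that makes at most $(d/t+o(1))N$ probes and runs in time $O(N)$.*

*(ii) Every decoder with error $o(1)$ makes at least $(d/t-o(1))N$ probes.*

The number of probes does not depend on the algebraic structure of the code. To state the general result we need one more parameter.

**Definition 2.** Suppose that $d/2<t\le\left(1-\frac{1+\varepsilon_0}{q}\right)n$ for a fixed $\varepsilon_0>0$. Let $s\in(0,1)$ be the solution of
$$\frac{n-d}{1+(q-1)s^2}+\frac{d}{2+(q-2)s}=n-t, \tag{1}$$
and let $\theta\triangleq 1/(2+(q-2)s)$. The parameters are *admissible* if, in addition, $\theta d=\omega(\log n)$.

The left side of (1) decreases from $n-d/2$ to $n/q$, so $s$ exists and is unique. Note that $1/q\le\theta\le1/2$.

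**Theorem 2.** *Let $\mathcal C\subseteq\Sigma^n$ be any code with minimum distance $d$, and suppose that the parameters are admissible.*

*(i) There is a deterministic decoder that makes at most $\left(\frac1{1-\theta}+o(1)\right)N$ probes.*

*(ii) Every decoder with error $o(1)$ makes at least $\left(\frac1{1-\theta}-o(1)\right)N$ probes.*

Theorem 2 makes no claim about running time. Our last result shows that a growth condition is needed.

**Theorem 3.** *Let $n=q-1$, let $h\ge2$ divide $n$, and suppose that $d=2h\le\log_3n$ and $t=h+1$. Let $\mathcal C$ be the RS code with evaluation set $\mathbb F_q^*$ and minimum distance $d$. Then every deterministic decoder makes $\Omega\!\left(nN/(d\,3^d)\right)$ probes.*

**Remark 1.** At any fixed rate $R\in(0,1)$, Theorem 1 applies whenever $d/2<t\le(1-R-\varepsilon)n$, over every field. This includes every radius above $d/2$ that is reached in [3]. For fixed $q$, the condition $\theta d=\omega(\log n)$ just says that $d=\omega(\log n)$. For $q=2$ we have $\theta=1/2$, so Theorem 2 gives $(2+o(1))N$ probes.

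**Remark 2.** For bounded $d$, Theorem 3 gives the lower bound $\Omega(nN)$. For a large prime $h$ and $q=2^{8(h-1)}$, it gives $\Omega(\sqrt n\,N)$ with $d-t=\frac18\log_2q$. Hence $\omega(\log n)$ cannot be replaced by $\Omega(\log n)$ in Theorem 1(i).

Our decoder reads a vanishing fraction of the rows in full, which leaves at most two candidates. It then decides between them by a pigeonhole descent. The descent adapts the textbook method for finding a missing integer with linearly many bit probes [11, Problem 4-2]. Levenshtein [2] similarly filters reads by their leading symbols in the deletion and insertion channels. Query games for missing strings are studied in [12], and intersections of three or more balls in [13], [14].

For the lower bound, we hide one decisive read among all the ambiguous ones. The difficulty is that the decoder may exploit the distinctness of the rows, as our own decoder does. We control this with a bound on permanents and a switching argument.

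### C. Two Known Tools

We use the following results, as well as the inequalities of Hoeffding and Azuma.

**Theorem 4** (Koetter and Vardy [6]). *Let $\mathcal C$ be an $[n,k]_q$ RS code with $k\ge2$. Let $M=(m_{a,j})$ be a $q\times n$ matrix of nonnegative integers, with cost $C(M)=\sum_{a,j}\binom{m_{a,j}+1}{2}$. With $q\cdot\mathrm{poly}(n,C(M))$ field operations, one can deterministically compute a list of at most $\sqrt{2C(M)/(k-1)}$ codewords that contains every $c\in\mathcal C$ with*
$$\sum_j m_{c_j,j}>\sqrt{2(k-1)C(M)}.$$

The factor $q$ allows exhaustive search for univariate roots in the factorization step [15].

**Theorem 5** (Brégman [16]). *A square $0/1$ matrix with positive row sums $a_1,\dots,a_N$ has permanent at most $\prod_r(a_r!)^{1/a_r}$.*

## II. Deciding between Two Codewords

Suppose that the transmitted codeword is known to be one of $c,c'$, where $d_H(c,c')=d'\ge d$. After permuting the coordinates and renaming the symbols in each coordinate, we may assume that
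$$c=0^n,\qquad c'=1^{d'}0^{n-d'}.$$
For $u\in\Sigma^j$, let $F_{d'}(u)$ be the number of words in $B_t(c)\cap B_t(c')$ that begin with $u$. When $d'=d$, we denote this intersection by $I$, and we write $D=\{1,\dots,d\}$.

**Lemma 1.** *Let $u\in\Sigma^j$ with $0\le j\le d'$.*

*(a) If $j\le d$, then $F_{d'}(u)\le F_d(u)$. In particular, $|I|=N-1$.*

*(b) $F_{d'}(u)\le2^{-\lfloor j/2\rfloor}(N-1)$.*

*Proof.* (a) Increasing $d'$ by one changes $c'$ in a single coordinate outside the prefix. Fix all other coordinates of a word, and let $\sigma,\sigma'$ be the numbers of further errors that the two balls allow. We count the allowed values of the remaining coordinate. If $\sigma$ or $\sigma'$ is negative, there are none. Otherwise, there are $q$ if both are positive, and one if exactly one is zero. These counts are the same before and after the change. If $\sigma=\sigma'=0$, the count drops from one to zero.

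(b) Shortening $u$ does not decrease $F_{d'}(u)$, and neither does replacing a symbol outside $\{0,1\}$ by $0$. So assume that $u\in\{0,1\}^{2i}$, where $i=\lfloor j/2\rfloor$, and let $w$ be its weight.

Fix the last $n-d'$ coordinates of a word. Among coordinates $2i+1,\dots,d'$, also fix the positions and values of the symbols outside $\{0,1\}$. The fixed coordinates contribute the same amount $f$ to both distances. Suppose that $g$ binary coordinates remain, and that they have weight $x$. The word lies in both balls if and only if
$$|x+w-i-g/2|\le t-f-i-g/2 .$$
The number of completions is the sum of $\binom gx$ over this window. Changing $w$ translates the window by an integer, and for $w=i$ the window is centered at $g/2$. By symmetry and unimodality of the binomial coefficients, the sum is largest for $w=i$.

Thus each of the $\binom{2i}{i}\ge2^i$ binary prefixes of weight $i$ has at least $F_{d'}(u)$ completions. Their total is at most $N-1$. ∎

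> **Algorithm 1: Pigeonhole descent**
>
> **Input:** a valid array, and two codewords $c,c'$ normalized as above, one of which was transmitted.
>
> 1. Let $u$ be the empty word, and let $S$ be the first $F_{d'}(u)+1$ rows.
> 2. For $j=1,\dots,d'$:
>    - probe column $j$ in every row of $S$;
>    - choose a symbol $a$ that occurs more than $F_{d'}(ua)$ times;
>    - keep in $S$ exactly $F_{d'}(ua)+1$ rows with this symbol, and replace $u$ by $ua$.
> 3. Return $c$ if $u$ has more zeros than ones, and $c'$ otherwise.

**Proposition 1.** *Algorithm 1 returns the transmitted codeword. The number of probes is at most*
$$n+\sum_{j=0}^{d'-1}\max_{u\in\Sigma^j}F_{d'}(u)\le 4N+n. \tag{2}$$

*Proof.* At each stage, $S$ consists of $F_{d'}(u)+1$ rows that begin with $u$. Since $F_{d'}(u)=\sum_aF_{d'}(ua)$, a suitable symbol $a$ exists. The bound (2) now follows from Lemma 1(b).

The rows in the final set $S$ are distinct, so one of them, say $y$, lies outside $B_t(c)\cap B_t(c')$. It is within distance $t$ of the transmitted codeword, and hence strictly closer to it than to the other candidate. Finally, $d_H(y,c')-d_H(y,c)$ equals the number of zeros in $u$ minus the number of ones. ∎

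## III. Reducing the Code to Two Codewords

In this section the parameters are admissible and $n$ is large. We treat arbitrary codes first and then return to RS codes.

### A. Estimating Intersections of Balls

Put
$$Z_0=1+(q-1)s^2,\qquad Z_1=2s+(q-2)s^2,$$
$$W=s^{-2t}Z_0^{n-d}Z_1^d,\qquad \nu=(n-d)(1-1/Z_0).$$
Then $Z_1\le Z_0$ and $\theta=s/Z_1\le1/Z_0\le 1/(qs^2)$. Equation (1) gives
$$\theta d=d-t+\nu,\qquad \theta n\le n-t\le\frac n{qs^2}. \tag{3}$$
In particular, $s^2\le1/(1+\varepsilon_0)$. Also, $N>\binom d{\lfloor d/2\rfloor}=n^{\omega(1)}$.

The next lemma is a standard application of exponential tilting. Since we need it uniformly in $q$, we prove it in the Appendix.

**Lemma 2.** *(a) $|I|\ge Wn^{-O(1)}$.*

*(b) All but $o(N)$ words of $I$ have $\theta d+o(d)$ zeros and $\theta d+o(d)$ ones in $D$.*

**Lemma 3.** *Let $Y'\subseteq\Sigma^n$ with $|Y'|\ge N/n^2$. At most two codewords have average distance at most $t$ from $Y'$.*

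*Proof.* Suppose that $c_1,c_2,c_3$ are three such codewords. For $i=2,3$, let $n_i$ be the number of coordinates in which they take exactly $i$ values. Then $n_2+n_3\ge d$. Adding the three pairwise distances gives $2n_2+3n_3\ge3d$.

Let $w=s^{1/3}$. By Jensen's inequality,
$$|Y'|s^{2t}\le\sum_{y\in\Sigma^n}w^{2\sum_i d_H(y,c_i)}=Z_0^{\,n-n_2-n_3}Z_2^{n_2}Z_3^{n_3}, \tag{4}$$
where $Z_2=w^2+w^4+(q-2)w^6$ and $Z_3=3w^4+(q-3)w^6$. With $\kappa=\theta(1-w)^2/3$, we claim that
$$Z_3\le e^{-\kappa}Z_1,\qquad Z_2\le e^{-\kappa}Z_0^{1/3}Z_1^{2/3}. \tag{5}$$
The first inequality follows from $Z_1-Z_3=w^3(1-w)^2(2+w)$ and $w^3=\theta Z_1$.

For the second, consider the probability vectors of length $q$
$$P=(1,w^6,\dots,w^6)/Z_0,\qquad P'=(w^3,w^3,w^6,\dots,w^6)/Z_1,$$
and let $x_a=(P_a/P'_a)^{1/3}$. Since $\sum_aP'_ax_a^3=1$ and $P'_1=P'_2=\theta$,
$$1-\frac{Z_2}{Z_0^{1/3}Z_1^{2/3}}=1-\sum_aP'_ax_a=\frac13\sum_aP'_a(1-x_a)^2(2+x_a)\ge\frac{2\theta}3\left[(1-x_1)^2+(1-x_2)^2\right].$$
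We have $x_2=w^2x_1$, so $(1-x_2)-w^2(1-x_1)=1-w^2$. By the Cauchy-Schwarz inequality, the bracket is at least $(1-w^2)^2/2\ge(1-w)^2/2$. This proves (5).

Substituting (5) in (4) and using $Z_1\le Z_0$, we get $|Y'|\le e^{-\kappa d}W$. Since $w$ is bounded away from $1$, we have $\kappa d=\omega(\log n)$. Lemma 2(a) then gives $|Y'|\le n^{-\omega(1)}N$, a contradiction. ∎

> **Algorithm 2: Reconstruction decoder**
>
> 1. Read the set $Y'$ of the first $\lceil N/n^2\rceil$ rows in full.
> 2. Compute from $Y'$ a list $\mathcal L\subseteq\mathcal C$ that contains the transmitted codeword. For a general code, take $\mathcal L=\mathcal C$.
> 3. Delete from $\mathcal L$ every word whose average distance from $Y'$ exceeds $t$.
> 4. If one word remains, return it. If two remain, run Algorithm 1.

*Proof of Theorem 2(i).* The transmitted codeword survives Step 3, and by Lemma 3 at most one other codeword does. So the output is correct by Proposition 1. Step 1 makes $o(N)$ probes, and it remains to estimate the sum in (2).

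Fix an integer $m$. The set $I$ is invariant under permutations of $D$. Lemma 2(b) therefore gives $F_d(u)=(\theta^j+o(1))N$ for all $u\in\{0,1\}^j$ with $j<m$. As in the proof of Lemma 1, the maximum of $F_d$ over $\Sigma^j$ is attained at a binary prefix. Applying Lemma 1(a) for $j<m$ and Lemma 1(b) for $j\ge m$, we bound the total number of probes by
$$\Big(\sum_{j<m}\theta^j+O(2^{-m/2})+o(1)\Big)N .$$
Since $m$ is arbitrary, the result follows. ∎

### B. Back to Reed-Solomon Codes

Assume now the hypotheses of Theorem 1. Since $q\ge n$, we have $t\le n-2\le(1-2/q)n$. By (3), $\theta d\ge d-t=\omega(\log n)$. Hence the parameters are admissible.

The set $I$ contains every word that is arbitrary on the first $2t-d$ coordinates, has $d-t$ zeros and $d-t$ ones on the rest of $D$, and vanishes elsewhere. Thus
$$N>q^{2t-d}\,2^{d-t}. \tag{6}$$
In particular, $q\cdot\mathrm{poly}(n)=o(N)$.

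For Step 2 we follow [3] in building a multiplicity matrix from the symbol counts of a set of reads. We bound its cost with an entropy inequality of a type familiar from the mean-field Potts model [17]. The proof is in the Appendix, and entropy is measured in nats.

**Lemma 4.** *For all large $q$, every distribution $p$ on $q$ symbols satisfies*
$$H(p)\le(1-\|p\|_2^2)\ln q+\frac{9\ln q}{q}.$$

**Lemma 5.** *Given the symbol counts in each column of $Y'$, Step 2 can be carried out in time $q\cdot\mathrm{poly}(n)$.*

*Proof.* If $k=1$, list all $q$ codewords. Otherwise, let $p_j$ be the empirical distribution of column $j$ of $Y'$, and let $g=\sum_j(1-\|p_j\|_2^2)$. The rows are distinct, so subadditivity of entropy, Lemma 4 and $q\ge n$ give
$$\ln|Y'|\le\sum_jH(p_j)\le g\ln q+9\ln n.$$
By (6), $|Y'|\ge n^9q^{2t-d}$ for large $n$. Hence $g\ge2t-d$.

Let $\lambda=4n^2$ and $m_{a,j}=\lfloor\lambda p_j(a)\rfloor$. For the transmitted codeword $c$,
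$$\sum_jm_{c_j,j}\ge\lambda(n-t)-n,\qquad 2C(M)\le\lambda^2(n-2t+d)+\lambda n.$$
We have $k-1=n-d$ and $(n-t)^2-(n-d)(n-2t+d)=(d-t)^2$. Therefore
$$\Big(\sum_jm_{c_j,j}\Big)^2-2(k-1)C(M)\ge\lambda^2(d-t)^2-3\lambda n^2>0,$$
and Theorem 4 applies. ∎

*Proof of Theorem 1.* We first show that $1/(1-\theta)=d/t+o(1)$. By (3), $1/(1-\theta)=d/(t-\nu)$. Moreover, $\nu\le nqs^2$, $s\le1/((q-2)\theta)$ and $\nu\le\theta d$. Together these give
$$\nu^3\le \frac{nq\,d^2}{(q-2)^2}=O(d^2),$$
so $\nu=o(d)$. Both probe bounds now follow from Theorem 2, whose second part is proved in Section IV.

As for the running time, Steps 1–3 take $O(n|Y'|)+q\cdot\mathrm{poly}(n)=o(N)$, because average distances can be computed from the column counts. In Algorithm 1, each value $F_{d'}(u)$ is a sum of $O(n^3)$ products of binomial coefficients and powers of $q-1$ and $q-2$. An iteration therefore takes time $O(|S|)+q\cdot\mathrm{poly}(n)$. By (2) and (6), the total is $O(N)$. ∎

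**Remark 3.** A row index can have as many as $\Theta(n\log q)$ bits, but this hides no factor of $n$ in the running time. Store $S$ as the list of gaps between consecutive indices, and update the current index in place. Scanning or filtering $m$ indices then takes $O(m\log(2N/m))$ bit operations, and incrementing a counter takes amortized constant time. By Lemma 1(b), these costs also sum to $O(N)$.

## IV. Hiding One Read among the Others

In this section we prove Theorem 2(ii). Fix two codewords at distance $d$, normalized to $c=0^n$ and $c'=1^d0^{n-d}$. Let $\mathcal X=I\cup\{\star\}$, where $\star$ is a new element whose entries are all zero. If $c\in I$, we still regard $\star$ and $c$ as different elements, so that $|\mathcal X|=N$.

In the *permutation model*, the rows of the array are the elements of $\mathcal X$ in uniformly random order. This array need not be valid, so we stop a decoder once it has used its budget of probes.

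### A. Completing the Hidden Read

If the row of $\star$ is probed only a few times, it can be completed in favor of either codeword.

**Lemma 6.** *Let $t>d/2$, and let $G$ be a set of coordinates with $|G|<n-t$ and $|G\cap D|<d/2$. There are words $x_G\in B_t(c)\setminus I$ and $x'_G\in B_t(c')\setminus I$ that both vanish on $G$.*

*Proof.* Let $g=|G\cap D|$. At least $t+1-d+g$ coordinates lie outside $D\cup G$. Let $x_G$ have $\max(0,t+1-d)$ ones there. Let $x'_G$ have $\max(0,t+1-d+g)$ ones there, and ones on $D\setminus G$. All other entries are zero.

Then $d_H(x_G,c)\le t<d_H(x_G,c')$. Also $d_H(x'_G,c)>t$, while $d_H(x'_G,c')=\max(g,\,t+1-d+2g)\le t$. ∎

Replacing $\star$ by $x_G$ or by $x'_G$ gives two valid arrays with different correct outputs. This already yields a bound of the right order.

**Proposition 2.** *If $d/2<t<n$, every decoder with error $\eta$ makes at least $(1-2\eta)N$ probes.*

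*Proof.* Run a decoder with $Q$ probes in the permutation model. As long as $\star$ has not been probed, its position is uniform among the unprobed rows. So with probability at least $1-Q/N$ it is never probed. In that case the decoder behaves identically on the two valid arrays given by $G=\emptyset$, and it fails on at least one of them. Thus $2\eta\ge1-Q/N$. ∎

### B. Comparing with Independent Rows

In this subsection and in Proposition 3, the parameters are admissible and $\theta\ge\theta_0$ for a constant $\theta_0>0$.

**Lemma 7.** *Fix $m$, and let $y$ be uniform in $\mathcal X$. Uniformly over all sets $J$ of at most $m$ coordinates and all $j\notin J$,*
$$\Pr[y_j=0\mid y_J=0]\ge\theta-o(1).$$

*Proof.* Adding $\star$ can only increase this probability, so let $y$ be uniform in $I$. We use induction on $|J|$. By the induction hypothesis, $\Pr[y_J=0]$ is bounded away from zero. Lemma 2(b) therefore remains true after conditioning on $y_J=0$. Under this conditioning the coordinates in $D\setminus J$ are exchangeable, which proves the claim for $j\in D$.

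For $j\notin D$, choose $j'\in D\setminus J$. Suppose that $y_{j'}=0$ and $y_j\ne0$. Transposing these two entries preserves the distance to $c$ and decreases the distance to $c'$, so the new word is in $I$. This injection shows that $\Pr[y_j=0\mid y_J=0]\ge\Pr[y_{j'}=0\mid y_J=0]$. ∎

In the *independent model*, the $N$ rows are independent uniform elements of $\mathcal X$. Counting can tell the two models apart. Nevertheless, with $O(N)$ probes, an outcome that is exponentially unlikely in the independent model remains so in the permutation model.

**Lemma 8.** *Fix $K$. Uniformly over all events $E$ that can be decided deterministically with at most $KN$ adaptive probes,*
$$\Pr\nolimits_{\rm perm}[E]\le e^{o(N)}\Pr\nolimits_{\rm ind}[E].$$

*Proof.* It suffices to consider one sequence of answers $v$ that is possible in the permutation model. Let $a_r\ge1$ be the number of elements of $\mathcal X$ consistent with the answers in row $r$. Then $\Pr_{\rm ind}[v]=\prod_r(a_r/N)$.

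The number of orderings that produce $v$ is the permanent of the matrix recording which elements are consistent with which rows. Using Theorem 5, together with $a!\le ea(a/e)^a$ and $N!\ge(N/e)^N$, we get
$$\Pr\nolimits_{\rm perm}[v]\le\frac1{N!}\prod_r(a_r!)^{1/a_r}\le\Pr\nolimits_{\rm ind}[v]\prod_r(ea_r)^{1/a_r}.$$
Each factor $(ea_r)^{1/a_r}$ is at most $e$, and it tends to $1$ as $a_r\to\infty$.

Fix an ordering that produces $v$. By Lemma 2(b), all but $o(N)$ rows have at least $\theta d/2$ zeros and at least $\theta d/2$ ones in $D$. At most $4KN/(\theta d)=o(N)$ rows receive more than $\theta d/4$ probes. In each remaining row, transposing an unprobed zero and an unprobed one in $D$ gives another consistent element of $I$. So $a_r\ge\theta d/4\to\infty$ for all but $o(N)$ rows, and the product is $e^{o(N)}$. ∎

### C. Moving the Hidden Read

**Proposition 3.** *Fix $\varepsilon\in(0,1)$, and let $m=\lceil8/\varepsilon\rceil$ and $\gamma=\varepsilon\theta_0^m/4$. Consider a deterministic strategy that makes $Q\le(1-\varepsilon)N/(1-\theta)$ probes in the permutation model. With probability at least $e^{-2/\gamma}-o(1)$, uniformly over strategies, it probes fewer than $m$ entries of $\star$.*

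*Proof.* We may assume that the strategy makes exactly $Q\le2N$ probes and repeats none. Call a row *open* if it has received fewer than $m$ probes and all its answers were zero. Unprobed rows are open.

Let $r_\tau$ be the row probed at step $\tau$, and let $J_\tau$ be the set of columns probed in this row in steps $1,\dots,\tau$. Call step $\tau$ *bad* if $|J_\tau|=m$ and, after this step, fewer than $\gamma N$ open rows hold a word that vanishes on $J_\tau$.

*Bad steps are unlikely.* We work first in the independent model. Given the answers so far, the rows are independent, and each is uniform among the elements consistent with its answers. By Lemma 7, a probe in an open row returns a nonzero symbol with conditional probability at most $1-\theta+o(1)$. By Azuma's inequality, except with probability $e^{-\Omega(N)}$, this happens at most
$$(1-\theta)Q+\varepsilon N/4\le(1-3\varepsilon/4)N$$
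times. In addition, at most $Q/m\le\varepsilon N/4$ rows receive $m$ or more probes. So at least $\varepsilon N/2$ rows are open after step $\tau$.

If $|J_\tau|=m$, then by Lemma 7, applied to sets of size at most $2m$, each open row vanishes on $J_\tau$ with conditional probability at least $\theta^m-o(1)$. These events are conditionally independent. By Hoeffding's inequality, step $\tau$ is bad with probability $e^{-\Omega(N)}$.

Whether step $\tau$ is bad can be decided with $(m+2)N$ probes: run the strategy for $\tau$ steps and, if $|J_\tau|=m$, probe $J_\tau$ in every row. By Lemma 8, step $\tau$ is bad with probability $e^{-\Omega(N)}$ in the permutation model as well.

*Switching.* We now work in the permutation model. Let $T$ be the step at which $\star$ receives its $m$th probe, with $T=\infty$ if there is no such step. Take an ordering for which $T=\tau$ and step $\tau$ is not bad. After step $\tau$, at least $\gamma N$ open rows $r'$ vanish on $J_\tau$, and none of them is $r_\tau$.

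Exchange the contents of $r_\tau$ and one such row $r'$. The first $\tau$ answers do not change, since all probed entries in these two rows are zero both before and after the exchange. The new ordering has $T>\tau$, because $r'$ is open.

For fixed $\tau$, the new ordering determines the old one: $r_\tau$ is the row probed at step $\tau$, and $r'$ is the row that holds $\star$. Hence
$$\Pr[T=\tau]\le\frac{\Pr[T>\tau]}{\gamma N}+e^{-\Omega(N)},$$
and so
$$\Pr[T>\tau-1]\le\Big(1+\frac1{\gamma N}\Big)\Pr[T>\tau]+e^{-\Omega(N)}.$$
Iterating over $\tau=1,\dots,Q$ gives $1\le e^{2/\gamma}\left(\Pr[T=\infty]+o(1)\right)$. ∎

*Proof of Theorem 2(ii).* Suppose that the claim fails. Then, for some fixed $\varepsilon\in(0,1)$ and infinitely many $n$, there is a decoder with error $\eta=o(1)$ that makes at most $(1-\varepsilon)N/(1-\theta)$ probes. Pass to a subsequence on which $\theta$ converges. If $\theta\to0$, this contradicts Proposition 2. So we may assume that $\theta\ge\theta_0>0$.

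Run the decoder in the permutation model, and let $J$ be the set of columns that it probes in the row of $\star$. Applying Proposition 3 to each outcome of its random choices, we get $\Pr[|J|<m]\ge e^{-2/\gamma}-o(1)$.

Independently, form a set $G$ by including each coordinate with probability $\theta/2$. Since $n-t\ge\theta n$ by (3), the set $G$ satisfies the hypotheses of Lemma 6 with probability $1-o(1)$. When it does, and $J\subseteq G$, the decoder has the same run on the two valid arrays obtained by replacing $\star$ with $x_G$ and with $x'_G$. It then fails on at least one of them. These arrays are chosen independently of the decoder's random choices, so
$$2\eta\ge e^{-2/\gamma}(\theta_0/2)^m-o(1).$$
This contradicts $\eta=o(1)$. ∎

## V. Constructing Hard Instances of Small Distance

When $d$ is small, a large fraction of the reads can be consistent with many codewords at once. We obtain such codewords from cosets of a multiplicative subgroup, in the style of [18].

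*Proof of Theorem 3.* We may assume that $n$ is large. We first bound $N$. Consider a word of $I$ with $i$ nonzero entries outside $D$ and $f$ entries in $D$ that are neither $0$ nor $1$. Its distances to the two centers sum to $d+f+2i\le2t=d+2$. So either $i=0$ and $f\le2$, or $i=1$ and $f=0$. Therefore
$$N\le1+3^dq^2+2^dnq=O(3^dn^2)=O(n^3). \tag{7}$$

Let $L=n/h$, and let $z$ be the evaluation vector of $x^{n-h}$. For each of the $L$ elements $b$ with $b^L=1$, let $c_b$ be the evaluation vector of
$$x^{n-h}-\frac{x^n-1}{x^h-b}.$$
This polynomial has degree at most $n-2h=k-1$, so $c_b\in\mathcal C$. The word $c_b$ differs from $z$ exactly on $H_b=\{x:x^h=b\}$. The sets $H_b$ are disjoint and have size $h$. In particular, $B_1(z)\subseteq B_t(c_b)$ for every $b$.

Suppose that a deterministic decoder makes at most $Q=Ln^2/8$ probes. An adversary answers the first $\lfloor n/2\rfloor$ probes in each row according to $z$. At any time up to that point, at least $n^2/2$ words at distance one from $z$ are consistent with the row. Once a row has received $\lfloor n/2\rfloor$ probes, the adversary commits it to one such word that it has not used before. This is always possible, because at most $Q/\lfloor n/2\rfloor<n^2/4$ rows are committed.

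When the decoder stops, at least $L/2\ge2$ of the sets $H_b$ have received at most $n^2/4$ probes. We show that for each such $b$, the answers extend to a valid input for $c_b$.

Fewer than $n^2/2$ rows are committed or probed in $H_b$. Keeping the commitments, complete these rows greedily to distinct words at distance one from $z$. In every other row, all answers agree with $c_b$ and at least $n/2$ entries are unprobed. Such a row has $\Omega(n^4)$ completions at distance two from $c_b$. By (7) this exceeds $N$, so these rows can be completed greedily as well, with all rows distinct.

Two different codewords are thus consistent with the answers, a contradiction. Hence the decoder needs more than $Ln^2/8=n^3/(4d)$ probes, which is $\Omega(nN/(d\,3^d))$ by (7). ∎

## Appendix

*Proof of Lemma 2.* With $c=0^n$ and $c'=1^d0^{n-d}$, define the product distribution
$$\mu(y)=\frac{s^{d_H(y,c)+d_H(y,c')}}{Z_0^{n-d}Z_1^d}.$$
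Each coordinate in $D$ takes each of the values $0$ and $1$ with probability $\theta$. The expected number of nonzero entries outside $D$ is $\nu$. Every $y\in I$ has $\mu(y)\ge1/W$.

(a) Let $i=\lfloor\nu\rfloor$ and $a=\lfloor\theta d\rfloor$. By (3), $a=d-t+i$. Let $U$ be the set of words with $i$ nonzero entries outside $D$ and $a$ zeros in $D$, and, if $q\ge3$, with exactly $a$ ones in $D$.

If $q\ge3$, each $y\in U$ is at distance exactly $t$ from both centers, so $\mu(y)=1/W$. If $q=2$, one distance is $t$ and the other is $t$ or $t-1$, so $\mu(y)\le1/(sW)$. In both cases $U\subseteq I$. Furthermore, $1-2\theta=\theta(q-2)s$, and so
$$1\le2t-d=2\nu+(1-2\theta)d\le3n(q-1)s. \tag{8}$$
For $q=2$ this gives $s\ge1/(3n)$. It therefore suffices to show that $\mu(U)\ge n^{-O(1)}$.

Consider at most $n$ independent, identically distributed trials with at most three outcomes. By the method of types [19, Theorem 11.1.4], counts $m_b$ with means $\bar m_b$ occur with probability at least
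$$(n+1)^{-3}\exp\Big(-\sum_bm_b\ln(m_b/\bar m_b)\Big).$$
We apply this inside and outside $D$. Every count that defines $U$ is within $2$ of its mean. Only the following counts can exceed their means:

- the zeros outside $D$ when $n>d$, with mean $(n-d)/Z_0\ge\theta\ge1/n$;
- the entries of $D$ outside $\{0,1\}$ when $q\ge3$, with mean $\theta d(q-2)s\ge1/(6n)$ by (8);
- the ones in $D$ when $q=2$, with mean $d/2$.

Each of these contributes at most $(\bar m_b+2)\ln(1+2/\bar m_b)=O(\log n)$ to the sum, and the other terms are not positive. Hence $\mu(U)\ge n^{-O(1)}$.

(b) For every set $E$, part (a) gives $|I\cap E|\le W\mu(E)\le n^{O(1)}\mu(E)|I|$. Let $E$ be the set of words whose number of zeros or number of ones in $D$ differs from $\theta d$ by more than $\xi d$. Hoeffding's inequality gives $\mu(E)\le4e^{-2\xi^2d}$. Take $\xi=((\ln n)/d)^{1/4}$. Since $d=\omega(\log n)$, we have $\xi=o(1)$ and $\mu(E)=n^{-\omega(1)}$. ∎

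*Proof of Lemma 4.* Let $\varphi(x)=x\ln q-\ln(qx)$, so that
$$\Phi(p)\triangleq H(p)-(1-\|p\|_2^2)\ln q=\sum_ap_a\varphi(p_a),$$
where terms with $p_a=0$ are zero. The function $\varphi$ is convex. For large $q$ it is at most $-2$ at both $9/q$ and $1/2$, and hence on the interval between them. For $x\le9/q$, the inequality $\ln z\le z-1$ gives
$$x\varphi(x)\le\frac1q-x+\frac{9x\ln q}q. \tag{9}$$
Thus (9) holds on all of $[0,1/2]$. If every $p_a\le1/2$, summing (9) proves the lemma.

Otherwise, some symbol has probability $1-u>1/2$. The case $u=0$ is trivial, so let $p'$ be the conditional distribution on the other symbols, and put $g'=1-\|p'\|_2^2\le1$. By Jensen's inequality and $q^x\le1+(q-1)x$ on $[0,1]$,
$$\Phi(p')\le\ln\sum_aq^{p'_a-1}\le\ln2 .$$
Hence $H(p)\le u\ln(e/u)+uH(p')\le u\ln(2e/u)+ug'\ln q$. Since $1-\|p\|_2^2=2u(1-u)+u^2g'$, we obtain
$$\Phi(p)\le u\ln(2e/u)-u(1-u)\ln q=u\left(\ln(2e)+\varphi(u)\right).$$
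For $u\ge9/q$ this is negative. For $u<9/q$ it is $O(1/q)$ by (9), which is at most $9(\ln q)/q$ for large $q$. ∎
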